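# Bézier Simplices and the Complexity of Pareto Sets with Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric models such as the Bézier simplex are used in multi-objective optimization to escape the curse of dimensionality of finite point sets. We determine when they do so, and show that no other representation does much better. For $M$ quadratic objectives with condition number $\kappa$, representing the whole Pareto set to accuracy $\varepsilon$ has worst-case cost $(eM/T)^{\Theta(T)}$, where $T=\sqrt\kappa\ln(1/\varepsilon)$ and $M\ge T$. Thus the iteration complexity of a single objective becomes the exponent. The same formula governs the control points of any linear model, the gradient queries of any randomized algorithm, and the bits of any encoding of the front. Finite point sets have the much larger exponent $T=\kappa/\varepsilon$. For general smooth strongly convex objectives, every representation has exponent $\kappa/\varepsilon$. These rates are attained by a Bézier simplex obtained by averaging a stochastic gradient method over all orders of its samples. We also find the optimal degree for each order of smoothness, and prove that each factor of $M$ in precomputation saves, on average, only a constant number of gradient steps for a new preference.

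## 1 INTRODUCTION

Let $f_1,\dots,f_M\colon\mathbb R^L\to\mathbb R$ be strongly convex, and consider the problem

$$\underset{x\in\mathbb R^L}{\text{minimize}}\quad f(x):=(f_1(x),\dots,f_M(x))^\top .$$

Its *Pareto set* consists of the points at which no objective can be decreased without increasing another. The image of this set under $f$ is the *Pareto front*. We ask what it costs to represent all of it when $M$ is large.

The known general constructions of finite approximate Pareto sets have size exponential in $M$ (Papadimitriou and Yannakakis, 2000; Compton et al., 2026), and smaller sets are available for sparse preferences (Kim et al., 2026). Kobayashi et al. (2019) replaced the finite set by a Bézier simplex and proved an approximation theorem without a rate. Hikima et al. (2025), motivated by the curse of dimensionality, trained this model by preconditioned stochastic gradient descent (SGD). They proved convergence bounds relative to the minimizer of an empirical loss at a fixed degree. Three questions behind their approach remain. Which degree is needed? Is the model cheaper than a finite set? Could a different model be much cheaper still?

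Neighbouring fields give partial answers. Dong et al. (2025) learn an analytic solution path with one parameter from polylogarithmically many gradients. Linear systems with $M$ affine parameters have Kolmogorov $N$-widths $O(\exp(-cN^{1/M}))$ (Ohlberger and Rave, 2016; Bachmayr and Cohen, 2017). Rates independent of $M$ hold when the parameters have decaying influence (Cohen et al., 2011), which objectives need not have. Pan et al. (2026) trade stored solutions against projected gradient steps, with bounds exponential in the number of parameters. To our knowledge, no earlier lower bound captures the joint dependence on $M$, the condition number and the accuracy.

In this paper, we show that the cost is $(eM/T)^{\Theta(T)}$ for all $M\ge T$, with the following exponents $T$.

| Objectives | Finite point sets | Bézier simplices | Best linear model |
|---|---|---|---|
| Lipschitz gradient | $\kappa/\varepsilon$ | $\kappa/\varepsilon$ | $\kappa/\varepsilon$ |
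| $C^{r+1}$ (fixed $\kappa$) | $1/\varepsilon$ | $\varepsilon^{-1/r}$ | $\varepsilon^{-1/r}$ |
| Analytic (fixed $\kappa$) | $1/\varepsilon$ | $\ln(1/\varepsilon)$ | $\ln(1/\varepsilon)$ |
| Quadratic | $\kappa/\varepsilon$ | $\sqrt\kappa\ln(1/\varepsilon)$ | $\sqrt\kappa\ln(1/\varepsilon)$ |

Our contributions are the following.

(i) We give an algorithm that turns $D$ steps of a stochastic gradient method into a Bézier simplex of degree $D$. Its error is bounded over the entire Pareto set, independently of $M$ and $L$.

(ii) We prove matching lower bounds, which are the main result. In the first and last rows, they also hold for all randomized first-order algorithms and all encodings of the front, including neural networks. The key construction packs $\binom Mn$ chains of the kind used for one objective (Nemirovski and Yudin, 1983; Nesterov, 2018) into only $M$ quadratics.

(iii) For quadratics and $M\ge T^2$, we determine the trade-off between $Q$ queries made in advance and $q$ queries made after the preference is known. It is $q+\log_M(Q+1)\asymp\sqrt\kappa\ln(1/\varepsilon)$.

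**Notation** We write $[M]:=\{1,\dots,M\}$, and $e_m$ for the $m$th unit vector. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the induced norm of a multilinear map. The relation $A\asymp B$ means $cB\le A\le CB$ for positive constants, which are absolute unless stated otherwise.

## 2 PRELIMINARIES

This section describes the model and the costs to be compared.

### 2.1 Probability Simplex

Let $\Delta^{M-1}$ be the set of probability vectors on $[M]$. For a weight $t\in\Delta^{M-1}$, put

$$F_t:=\sum_{m}t_mf_m,\qquad x^*(t):=\operatorname{argmin}F_t,\qquad \phi(t):=\min F_t,\qquad \mathscr E_t:=F_t-\phi(t).$$

**Theorem 2.1** (Mizota et al. (2021, Theorem 2))**.** *If all objectives are strongly convex, then $x^*$ maps $\Delta^{M-1}$ continuously onto the Pareto set.*

A point $x$ is *$\varepsilon$-optimal for $t$* if $\mathscr E_t(x)\le\varepsilon$. For $\mu$-strongly convex objectives, this implies $\|x-x^*(t)\|^2\le2\varepsilon/\mu$. The function $\phi$ records the supporting hyperplanes of the front.

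### 2.2 Bézier Simplex

Let $\mathbb N_D^M$ be the set of nonnegative integer vectors $d\in\mathbb Z^M$ with sum $D$, and let $z_d(t):=\binom Dd t^d$. A Bézier simplex of degree $D$ with control points $P=(p_d)$ is the map

$$b(t\,|\,P):=\sum_{d\in\mathbb N_D^M}z_d(t)\,p_d .$$

These are exactly the polynomial maps of degree at most $D$ on $\Delta^{M-1}$. For $D\ge1$, the number of control points satisfies

$$|\mathbb N_D^M|=\binom{D+M-1}{D}\le\binom{D+M}{D}\le\big(e(1+M/D)\big)^D.\tag{1}$$

The number $z_d(t)$ is the probability that $D$ independent draws from $t$ have count vector $d$.

### 2.3 Cost of a Representation

Fix $\varepsilon>0$ and a class of $M$-objective problems, in which the dimension $L$ is arbitrary.

**Definition 2.2** (Size)**.** The numbers $\mathsf{Deg}$, $\mathsf{Pts}$ and $\mathsf{Dim}$ are the least integers such that every problem in the class has, respectively,

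- a Bézier simplex of degree $\mathsf{Deg}$ with $\mathscr E_t(b(t\,|\,P))\le\varepsilon$ for all $t$;
- a set of at most $\mathsf{Pts}$ points containing an $\varepsilon$-optimal point for every $t$;
- a linear subspace of dimension at most $\mathsf{Dim}$ containing an $\varepsilon$-optimal point for every $t$.

The number $\mathsf{Bit}$ is the least integer such that a fixed list of $2^{\mathsf{Bit}}$ functions contains a uniform $\varepsilon$-approximation of $\phi$ for every problem in the class.

A *linear model* $\sum_{i\le N}\psi_i(t)p_i$ needs $N\ge\mathsf{Dim}$ in the worst case, even if the functions $\psi_i$ are chosen for the problem at hand. This covers splines, rational and reparametrized Bézier simplices, reduced bases, and networks with a linear output layer. The number $\mathsf{Bit}$ restricts every stored predictor of the optimal values, linear or not.

**Definition 2.3** (Queries)**.** A query at $x$ returns $f_m(x)$ and $\nabla f_m(x)$ for all $m$. A *$(Q,q)$-algorithm* is a randomized procedure that makes at most $Q$ queries, receives $t$, makes at most $q$ more queries, and outputs a point. For each problem in the class and each $t$, the output must be $\varepsilon$-optimal with probability at least $1/2$. We write $\mathsf{Que}$ for the least $Q$ admitting a $(Q,0)$-algorithm.

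## 3 OUR FRAMEWORK

For a fixed weight $t$, minimizing $F_t$ is a stochastic optimization problem in which objective $m$ is sampled with probability $t_m$. Consider a method with state $s=(x,y)$ that, on sampling $m$ at step $k$, moves to

$$G_k^m(x,y):=\big(x-\alpha_k\nabla f_m(x)+\beta_k(x-y),\ \ y+\gamma_k(x-y)\big).$$

Given the counts $d$ of the first $k+1$ samples, the last sample equals $m$ with probability $d_m/(k+1)$, whatever $t$ is. We can therefore average over the order of the samples without knowing $t$, and a single run serves all weights. This is Rao–Blackwellization (Blackwell, 1947) applied after every step.

> **Algorithm 1:** Order-averaged SGD
>
> **Input:** Degree $D$ and parameters $(\alpha_k,\beta_k,\gamma_k)_{k<D}$.
>
> **Initialization:** $s_0\leftarrow(0,0)$.
>
> **for** $k=0,\dots,D-1$ **do**
>
> 1. For each $d\in\mathbb N_k^M$, query $x_d$, where $s_d=(x_d,y_d)$.
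> 2. For each $d\in\mathbb N_{k+1}^M$, set $s_d\leftarrow\sum_{m:\,d_m>0}\frac{d_m}{k+1}\,G_k^m(s_{d-e_m})$.
>
> **return** $(x_d,y_d)$ for $d\in\mathbb N_D^M$.

The algorithm is deterministic and makes $\binom{D+M-1}{M}=\frac DM|\mathbb N_D^M|$ queries. For $M\ge D$, this is at most one query per control point.

We use two classical schedules. The *averaging schedule* (cf. Lacoste-Julien et al., 2012) has control points $p_d:=y_d$ and

$$\alpha_k=\frac2{k+4\kappa},\qquad\beta_k=0,\qquad\gamma_k=\frac{k+4\kappa-1}{\Lambda_{k+1}},\qquad\Lambda_k:=\sum_{i=0}^{k-1}(i+4\kappa-1).$$

The *Chebyshev schedule* (Golub and Varga, 1961) has $p_d:=x_d$ and $\gamma_k=1$. Let $C_k$ be the Chebyshev polynomial of the first kind, and put $\tau_k:=C_k\big(\frac{\kappa+1}{\kappa-1}\big)$. The remaining parameters are

$$\alpha_0=\frac2{\kappa+1},\quad\beta_0=0,\qquad\alpha_k=\frac{4\tau_k}{(\kappa-1)\tau_{k+1}},\quad\beta_k=\frac{\tau_{k-1}}{\tau_{k+1}}\quad(k\ge1).$$

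The idea that sampling the weights removes dependence on $M$ goes back to Maurey (Pisier, 1981); see de Klerk et al. (2006) for a related use of Bernstein polynomials. For quadratics, Algorithm 1 is an accelerated relative of the recursion for Taylor coefficients in Bachmayr and Cohen (2017, Section 3).

## 4 COMPLEXITY ANALYSIS

We state the results here and prove them in the supplementary materials.

**Assumption 4.1.** Each $f_m$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, where $\kappa\ge4$.

**Assumption 4.2.** Each $f_m$ is nonnegative and satisfies $f_m(0)\le1$.

Every problem whose objectives are $\mu$-strongly convex and $\kappa\mu$-smooth takes this form after subtracting the minima, dividing by a common constant, and rescaling $x$. Then $\varepsilon$ is the accuracy relative to the largest initial gap. Rescaling $x$ changes none of the costs.

Let $\mathcal S_1$ be the class of all problems satisfying both assumptions. For a fixed $B>0$, we consider the following subclasses.

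- For $r\ge2$, the class $\mathcal S_r$ has $f_m\in C^{r+1}$ and $\|\nabla^if_m\|\le B$ everywhere for $3\le i\le r+1$.
- The analytic class $\mathcal A$ has $f_m\in C^\infty$ and $\|\nabla^if_m\|\le i!\,B^i$ everywhere for all $i\ge3$.
- The class $\mathcal Q$ has quadratic objectives. It is contained in all the others.

**Theorem 4.3.** *For all $M$, $L$, $D\ge1$ and $t\in\Delta^{M-1}$, the control points of Algorithm 1 satisfy the following.*

*(a) On $\mathcal S_1$, with the averaging schedule, $\mathscr E_t(b(t\,|\,P))\le\sum_dz_d(t)\mathscr E_t(p_d)\le8\kappa/D$.*

*(b) On $\mathcal Q$, with the Chebyshev schedule, $\mathscr E_t(b(t\,|\,P))\le4e^{-4D/\sqrt\kappa}$.*

Our main theorem says that no representation improves these exponents by more than a constant factor.

**Theorem 4.4.** *There are absolute constants $\varepsilon_0,c,M_0>0$ such that the following holds for all $\kappa\ge4$ and $0<\varepsilon\le\varepsilon_0$. Put*

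$$T:=\sqrt\kappa\ln(1/\varepsilon)\ \text{ for the class }\mathcal Q,\qquad T:=\kappa/\varepsilon\ \text{ for the class }\mathcal S_1.$$

*(a) If $M\ge T$, then $\mathsf{Deg}\asymp T$ and*

$$\ln\mathsf{Dim}\ \asymp\ \ln\mathsf{Que}\ \asymp\ \ln\mathsf{Bit}\ \asymp\ T\ln\frac{eM}T .$$

*(b) If $M_0\le M\le T$, then $\mathsf{Dim}$, $\mathsf{Que}$ and $\mathsf{Bit}$ are at least $e^{cM}$.*

*(c) For both classes, if $M\ge\kappa/\varepsilon$, then $\ln\mathsf{Pts}\asymp(\kappa/\varepsilon)\ln(eM\varepsilon/\kappa)$.*

Hence the curse of dimensionality, in the sense of a cost $e^{\Omega(M)}$, holds exactly as long as $M=O(T)$. For quadratics, the constant lost in the exponent is small. Let $D_\varepsilon:=\lceil\frac14\sqrt\kappa\ln(4/\varepsilon)\rceil$ be the degree supplied by Theorem 4.3(b).

**Corollary 4.5.** *For the class $\mathcal Q$ with fixed $\kappa\ge4$, as $\varepsilon\to0$,*

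$$\Big(\frac2\pi\big(1-\kappa^{-1/2}\big)-o(1)\Big)D_\varepsilon\le\liminf_{M\to\infty}\frac{\ln\mathsf{Dim}}{\ln M}\le\limsup_{M\to\infty}\frac{\ln\mathsf{Dim}}{\ln M}\le D_\varepsilon .$$

One might hope to train a small model and refine its output once the preference is known. The next theorem determines what this can save.

**Theorem 4.6.** *Consider the class $\mathcal Q$ in the situation of Theorem 4.4. For each $0\le q<D_\varepsilon$, there is a $(Q,q)$-algorithm with $Q\le(M+1)^{D_\varepsilon-q-1}$. Conversely, if $M\ge T^2$, every $(Q,q)$-algorithm satisfies*

$$q+\log_M(Q+1)\ge c\sqrt\kappa\ln(1/\varepsilon).$$

Between the two classes of Theorem 4.4, the advantage over finite sets grows with smoothness. Part (c) of that theorem applies unchanged to every intermediate class.

**Theorem 4.7.** *Put $T:=\varepsilon^{-1/r}$ for $\mathcal S_r$ and $T:=\ln(1/\varepsilon)$ for $\mathcal A$. For all sufficiently small $\varepsilon$ and all $M\ge T$, we have $\mathsf{Deg}\asymp T$ and $\ln\mathsf{Dim}\asymp T\ln(eM/T)$. The constants and the threshold on $\varepsilon$ depend only on $\kappa$, $B$ and $r$.*

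**Remark 4.8.** Our upper bounds also control the loss of Hikima et al. (2025), which averages over uniformly distributed $t$. For large $M$, however, that average sees only the centre of the Pareto set. Let $\bar t$ be the barycentre and $g_m:=\nabla f_m(x^*(\bar t))$. Then $\sum_mg_m=0$ and $\sum_m\|g_m\|^2\le2\kappa M$, so

$$\mathbb E_t\,\mathscr E_t(x^*(\bar t))\le\frac12\mathbb E_t\Big\|\sum_mt_mg_m\Big\|^2=\frac{\sum_m\|g_m\|^2}{2M(M+1)}\le\frac\kappa{M+1}.$$

A single point thus has small average error. This is why we require accuracy at every weight.

## 5 HARD INSTANCES

This section presents the two problems behind the lower bounds.

### 5.1 Problem Descriptions

Fix $1\le n\le M$. For an $n$-element set $S\subseteq[M]$, let $t_S$ be the uniform weight on $S$.

The **subset chain problem** has one variable $x_J$ for each $J\subseteq[M]$ with $|J|\le n$. Put

$$\lambda:=\frac1{(\sqrt\kappa-1)^2},\quad u:=\pi n\sqrt\lambda,\quad a_i:=\frac{2i+1}{2n},\quad w_i:=\frac1{4^{n}}\binom{2i}i\binom{2n-2i}{n-i},\quad\theta:=\sqrt{\frac\lambda{w_0(1+u^2)}}.$$

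The objectives are

$$f_m(x):=(1-\theta x_\emptyset)^2+\sum_{J\not\ni m,\ |J|<n}\Big(\sqrt{a_{|J|}}\,x_J-\sqrt{1-a_{|J|}}\,x_{J\cup\{m\}}\Big)^2+\lambda\|x\|^2 .\tag{2}$$

At the weight $t_S$, this problem reduces to a tridiagonal chain running from $\emptyset$ to $S$ through the subsets of $S$. Different chains share their beginnings but end in different coordinates. The numbers $w_i$ form the discrete arcsine distribution. This choice makes the solution decay along the chain by a factor of only $e^{-O(n/\sqrt\kappa)}$, as it does for a single objective.

The **perturbed location problem** is defined for even $n$ and $r\ge1$. Take a family $\mathcal C$ of $n$-subsets of $[M]$ whose pairwise intersections have fewer than $n/2$ elements, with

$$|\mathcal C|\ge N_n:=\big(M/(4n)\big)^{n/2}.$$

Lemma A.2 provides such a family. Put

$$\sigma^2:=\min\Big\{\frac{\kappa-3}2,\,n\Big\},\qquad c_S:=\frac\sigma{n+\sigma^2}\sum_{m\in S}e_m,\qquad\delta:=\frac{\|c_S\|}2 .$$

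Fix a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. By the chain and product rules, the derivatives of $\langle v,x\rangle\chi(\|x\|^2)$ up to order $r+1$ are bounded by a constant $K_r\ge1$, uniformly in the dimension and in $\|v\|\le1$. Put $\eta:=\min\{1,B\}\,\delta^r/K_r$, with $B:=1$ when $r=1$. Given vectors $v_S\in\mathbb R^L$ of norm at most $1$, orthogonal to $e_1,\dots,e_M$, define

$$f_m(x):=(1-\sigma x_m)^2+\|x\|^2-\eta\sum_{S\in\mathcal C}\langle v_S,x\rangle\,\chi\Big(\frac{\|x-c_S\|^2}{\delta^2}\Big).\tag{3}$$

### 5.2 Results

**Proposition 5.1.** *Let $1\le j\le n\le M$, and suppose $16\varepsilon<e^{-2u}\sum_{i=j}^nw_i$. Then the class $\mathcal Q$ satisfies*

$$\mathsf{Dim}\ge\tfrac12(M/n)^j,\qquad\mathsf{Bit}\ge2^{-n}(M/n)^j.$$

*Moreover, every $(Q,q)$-algorithm satisfies $4(M+1)^{q+1}(Q+q+1)\ge(M/n)^j$.*

**Proposition 5.2.** *Let $n\le M$ be even and positive. If $\varepsilon<\delta^2$, then $\mathsf{Pts}\ge N_n$ for $\mathcal Q$. If $16\varepsilon<\eta^2$, then $\mathcal S_r$ satisfies*

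$$\mathsf{Dim}\ge N_n/2,\qquad\mathsf{Bit}\ge N_n,\qquad\mathsf{Que}\ge N_n/4.$$

*The bounds on $\mathsf{Pts}$, $\mathsf{Bit}$ and $\mathsf{Que}$ already hold in dimension $L=M+2$.*

## 6 CONCLUDING REMARKS

We have determined the cost of representing a Pareto set with many objectives, up to a constant factor in the exponent. Bézier simplices attain it. Under strong convexity and Lipschitz gradients alone, their worst-case exponent has the same order as that of finite sets. Each further derivative lowers it, and for quadratics it has the order of the iteration count of an accelerated method.

The results have three limitations. They are worst-case statements, and the subset chain has very large dimension, as it must, because $\mathbb R^L$ itself is an admissible subspace. For $M<T$, we prove exponential growth but do not find its exact rate. Finally, the exact constant in Corollary 4.5 remains open.

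# Supplementary Materials

## A PROOF OF THE MAIN THEOREM

Assumptions 4.1 and 4.2 give the following bounds, which we use throughout:

$$0\le\phi\le1,\qquad\|x^*(t)\|^2\le2,\qquad\|\nabla f_m(x)\|^2\le2\kappa f_m(x),\qquad\|\nabla f_m(x^*(t))\|\le3\kappa.\tag{4}$$

The third follows from $0\le f_m(x-\nabla f_m(x)/\kappa)\le f_m(x)-\|\nabla f_m(x)\|^2/(2\kappa)$. The fourth follows from $\|\nabla f_m(x)\|\le\sqrt{2\kappa}+\kappa\|x\|$.

### A.1 Analysis of Algorithm 1

**Lemma A.1.** *For every convex function $\Phi$ of the state,*

$$\sum_{d\in\mathbb N_{k+1}^M}z_d(t)\Phi(s_d)\le\sum_{d\in\mathbb N_k^M}z_d(t)\sum_mt_m\Phi(G_k^m(s_d)).$$

*Equality holds when $\Phi$ is affine.*

*Proof.* Apply Jensen's inequality to the definition of $s_d$, and use the identity $z_d(t)\,d_m/(k+1)=t_mz_{d-e_m}(t)$. □

*Proof of Theorem 4.3.* (a) Fix $t$ and write $x^*=x^*(t)$. By (4), $\sum_mt_m\|\nabla f_m(x)\|^2\le2\kappa(\mathscr E_t(x)+1)$. Strong convexity and $\alpha_k\le1/(2\kappa)$ then give

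$$\sum_mt_m\|x-\alpha_k\nabla f_m(x)-x^*\|^2\le(1-\alpha_k)\|x-x^*\|^2-\alpha_k\mathscr E_t(x)+2\kappa\alpha_k^2 .$$

Put $\Gamma_k:=(k+4\kappa-1)(k+4\kappa-2)/2$. These numbers satisfy

$$\Gamma_{k+1}(1-\alpha_k)=\Gamma_k,\qquad\Gamma_{k+1}\alpha_k=\Lambda_{k+1}\gamma_k=\Lambda_{k+1}-\Lambda_k,\qquad2\kappa\Gamma_{k+1}\alpha_k^2\le4\kappa.$$

Define the convex functions $\Phi_k(x,y):=\Gamma_k\|x-x^*\|^2+\Lambda_k\mathscr E_t(y)$. The two displays and convexity of $\mathscr E_t$ yield

$$\sum_mt_m\Phi_{k+1}(G_k^m(s))\le\Phi_k(s)+4\kappa .$$

Since $\Phi_0(0,0)\le16\kappa^2$, Lemma A.1 and induction give

$$\Lambda_D\sum_dz_d(t)\mathscr E_t(y_d)\le4\kappa(D+4\kappa).$$

As $\Lambda_D\ge D(D+4\kappa)/2$, the second inequality of (a) follows. The first is Jensen's inequality.

(b) Let $(X_k,Y_k):=\sum_{d\in\mathbb N_k^M}z_d(t)s_d$. The maps $G_k^m$ are now affine, so the equality case of Lemma A.1 gives

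$$X_{k+1}=X_k-\alpha_k\nabla F_t(X_k)+\beta_k(X_k-Y_k),\qquad Y_{k+1}=X_k.\tag{5}$$

Let $A:=\nabla^2F_t$. By the recurrence $C_{k+1}(z)=2zC_k(z)-C_{k-1}(z)$,

$$X_k-x^*=-\tau_k^{-1}\,C_k\Big(\frac{(\kappa+1)I-2A}{\kappa-1}\Big)x^* .$$

The matrix polynomial commutes with $A$ and has norm at most $1$. Hence $\mathscr E_t(X_D)\le\tau_D^{-2}\mathscr E_t(0)\le\tau_D^{-2}$. Finally, $2\tau_D\ge\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^D\ge e^{2D/\sqrt\kappa}$. □

### A.2 Tools for the Lower Bounds

For a uniformly random $n$-subset $S$ of $[M]$ and any fixed $J\subseteq[M]$,

$$\Pr(J\subseteq S)\le(n/M)^{|J|}.\tag{6}$$

**Lemma A.2.** *For $1\le j\le n\le M$, there is a family of at least $2^{-n}(M/n)^j$ subsets of $[M]$ of size $n$ whose pairwise intersections have fewer than $j$ elements.*

*Proof.* Choose sets greedily. By (6), each choice excludes at most a fraction $\binom nj(n/M)^j\le2^n(n/M)^j$ of all $n$-subsets. □

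Call a problem *$N$-spread* if there is a finitely supported random weight $t$ such that every fixed subspace $V$ contains an $\varepsilon$-optimal point for $t$ with probability at most $\dim V/N$. A class containing such a problem has $\mathsf{Dim}\ge N$. The next lemma is a form of the standard trace argument for widths (cf. Barron, 1993).

**Lemma A.3.** *Let the objectives be $\mu$-strongly convex, and let $\Pi$ be an orthogonal projection. Suppose a finitely supported random weight $t$ satisfies $\|\Pi x^*(t)\|=\zeta$ always, where $\mu\zeta^2\ge4\varepsilon$. Suppose also that $\mathbb E\langle h,\Pi x^*(t)\rangle^2\le p\zeta^2$ for all unit vectors $h$. Then the problem is $1/(2p)$-spread.*

*Proof.* Let $Z$ be the squared norm of the projection of $\Pi x^*(t)$ onto $\Pi V$. Summing over an orthonormal basis gives $\mathbb EZ\le p\zeta^2\dim V$. If $x\in V$ is $\varepsilon$-optimal, then $\|\Pi x-\Pi x^*(t)\|^2\le2\varepsilon/\mu\le\zeta^2/2$, so $Z\ge\zeta^2/2$. Apply Markov's inequality. □

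For queries we use a random rotation, in the spirit of the reduction to block Krylov methods of Chewi et al. (2023).

**Lemma A.4.** *If $\mathcal Q$ contains an $N$-spread problem $f$, then every $(Q,q)$-algorithm for $\mathcal Q$ satisfies $N\le2(M+1)^{q+1}(Q+q+1)$.*

*Proof.* Run the algorithm on $x\mapsto f(U^\top x)$, where $U$ is a Haar-distributed orthogonal matrix. This problem lies in $\mathcal Q$. Treat the output as one last query.

We reveal $U$ gradually. Let $V$, initially $\{0\}$, be the subspace on which $U$ has been revealed. Conditional on the revealed information and the algorithm's randomness, $U$ restricts to a uniformly random isometry $V^\perp\to(UV)^\perp$. By invariance of Haar measure, this property persists when we reveal $Ux$ or $U^\top x$ for a vector $x$ determined by the past.

Write a query as $x=x'+x''$ with $x'\in UV$ and $x''\perp UV$. We may generate

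$$\tilde x:=U^\top x=U^\top x'+\|x''\|\,\frac{\Pi_{V^\perp}g}{\|\Pi_{V^\perp}g\|},$$

where $g$ is a fresh standard Gaussian vector. The last term is omitted if $x''=0$. Add $\tilde x$ to $V$. Then reveal $U$ on the vectors $\nabla f_m(\tilde x)$ and add them to $V$. This determines the answer to the query. In particular, each $\tilde x$ lies in the span of its own $g$ and the preceding $V$.

Draw in advance the Gaussian vectors $g_1,\dots,g_{q+1}$ for the queries of the second phase. Let $V_1$ be spanned by these vectors, the vectors $\nabla f_m(0)$, and the space $V$ at the end of the first phase. Then

$$\dim V_1\le(q+1)+M+(M+1)Q\le(M+1)(Q+q+1).$$

Put $V_{i+1}:=V_i+\sum_m(\nabla^2f_m)V_i$. Since $\nabla f_m(\tilde x)=(\nabla^2f_m)\tilde x+\nabla f_m(0)$, induction shows that the $i$th query of the second phase has $\tilde x\in V_i$. Thus the rotated output lies in $V_{q+1}$.

This random subspace is defined without reference to $t$, and has dimension at most $(M+1)^{q+1}(Q+q+1)$. Draw $t$ independently, as in the definition of a spread problem. The success probability is then at most $(M+1)^{q+1}(Q+q+1)/N$, and it must be at least $1/2$. □

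### A.3 The Subset Chain Problem

We use the Wallis bound $4^{-i}\binom{2i}i\ge(\pi(i+\frac12))^{-1/2}$. We also use $w_i=w_{n-i}$ and $\sum_iw_i=1$. The last identity follows by squaring the series of $(1-z)^{-1/2}$.

First we check that (2) is admissible. Clearly $f_m\ge0$ and $f_m(0)=1$. The pairs $\{J,J\cup\{m\}\}$ are disjoint, so the sum in (2) is the squared norm of an orthogonal projection of $x$. Since $1/w_0\le\pi n$ and $1+u^2\ge2u$, we have $\theta^2\le\sqrt\lambda/2$. Since $\lambda\le1$,

$$1+\theta^2+2\lambda\le(1+\sqrt\lambda)^2=\kappa\lambda.$$

Hence the Hessians have spectrum in $[2\lambda,2\kappa\lambda]$. This remains true after adding $\lambda\|\Pi'x\|^2$ for any orthogonal projection $\Pi'$. All these problems therefore belong to $\mathcal Q$ after rescaling $x$.

**Lemma A.5.** *The minimizer $x^*(t_S)$ is supported on the subsets of $S$. For $J\subseteq S$ with $|J|=i$, its coordinate is $\sqrt{w_i/\binom ni}\,v_i$, where $v$ does not depend on $S$ and*

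$$\lambda v_i^2\ge\tfrac14e^{-2u}\qquad(0\le i\le n).$$

*Proof.* **Reduction to a chain.** For $m\in S$, we have $J\subseteq S$ if and only if $J\cup\{m\}\subseteq S$. So the coordinates with $J\not\subseteq S$ decouple in $F_{t_S}$ and vanish at the minimizer. By uniqueness, the minimizer is invariant under permutations of $S$, and therefore has the stated form for some $v$. Define

$$\ell_i^+:=\frac{(i+\frac12)(n-i)}{n^2},\qquad\ell_i^-:=\frac{i(n-i+\frac12)}{n^2}.$$

The formula for $w_i$ gives $w_i\ell_i^+=w_{i+1}\ell_{i+1}^-=:c_i$ for $i<n$. There are $\binom ni(n-i)=\binom n{i+1}(i+1)$ pairs $(J,m)$ with $J\subseteq S$, $|J|=i$ and $m\in S\setminus J$. With $\omega:=\theta\sqrt{w_0}$, substitution in (2) gives

$$F_{t_S}=(1-\omega v_0)^2+\sum_{i<n}c_i(v_i-v_{i+1})^2+\lambda\sum_{i\le n}w_iv_i^2 .$$

Define a tridiagonal matrix $K$ by $(Kv)_i:=\ell_i^+(v_i-v_{i+1})+\ell_i^-(v_i-v_{i-1})$, noting that $\ell_n^+=\ell_0^-=0$. The optimality conditions read

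$$w_i\big((K+\lambda I)v\big)_i=\omega(1-\omega v_0)\,\mathbf 1_{i=0}.\tag{7}$$

**The spectrum.** The matrix $K$ is a Hahn difference operator (Karlin and McGregor, 1961), and its eigenvalues can be read off directly. We have

$$\ell_i^+-\ell_i^-=\frac{n/2-i}{n^2},\qquad\ell_i^++\ell_i^-=\frac{2i(n-i)+n/2}{n^2}.$$

By the binomial theorem, $K$ maps the sequence $(i^l)_i$ to a polynomial in $i$ of degree at most $l$. The coefficient of $i^l$ is $(l+l(l-1))/n^2$. Thus $K$ is triangular in this basis, with eigenvalues $l^2/n^2$ for $0\le l\le n$.

**The end of the chain.** Let $g$ solve $w_i((K+\lambda I)g)_i=\mathbf 1_{i=0}$. We have $\prod_{i=1}^n\ell_i^-=w_0\prod_{l=1}^n(l^2/n^2)$. Cramer's rule and Euler's product for $\sinh$ give

$$g_n=\frac{\prod_{i=1}^n\ell_i^-}{w_0\det(K+\lambda I)}=\frac1\lambda\prod_{l=1}^n\Big(1+\frac{\lambda n^2}{l^2}\Big)^{-1}\in\Big[\frac u{\lambda\sinh u},\ \frac1\lambda\Big].\tag{8}$$

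**The start of the chain.** Summing the equations for $g$ over the indices above $i$, and then over all indices, gives

$$c_i(g_i-g_{i+1})=\lambda\sum_{l>i}w_lg_l,\qquad\lambda\sum_lw_lg_l=1.$$

Downward induction shows $g_0\ge\dots\ge g_n>0$, and consequently $g_i-g_{i+1}\le1/c_i$. The Wallis bound and $(n-i)^2\ge(n-i+\frac12)(n-i-\frac12)$ give

$$c_i\ge\frac{\sqrt{(i+\frac12)(n-i-\frac12)}}{\pi n^2}.$$

The function $(z(n-z))^{-1/2}$ is convex on $(0,n)$, so its midpoint sum is at most its integral, which is $\pi$. Hence $\sum_i1/c_i\le\pi^2n^2$, and

$$g_0\le\frac1\lambda+\pi^2n^2=\frac{1+u^2}\lambda=\frac1{\omega^2}.$$

**Conclusion.** By (7), $v=sg$ with $s=\omega/(1+\omega^2g_0)\ge\omega/2$. Then (8) and monotonicity give

$$\lambda v_i^2\ge\frac{\lambda\omega^2g_n^2}4\ge\frac{u^2}{4(1+u^2)\sinh^2u}\ge\frac14e^{-2u}.$$

The last step uses $e^{-u}\sinh u=\frac{\tanh u}{1+\tanh u}\le\frac u{1+u}\le\frac{u}{\sqrt{1+u^2}}$. □

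*Proof of Proposition 5.1.* Let $\Pi$ project onto the coordinates with $|J|\ge j$. By Lemma A.5, $\zeta^2:=\|\Pi x^*(t_S)\|^2=\sum_{i\ge j}w_iv_i^2$ does not depend on $S$, and $\lambda\zeta^2>4\varepsilon$. For uniformly random $S$ and a unit vector $h$, the Cauchy–Schwarz inequality and (6) give

$$\mathbb E\langle h,\Pi x^*(t_S)\rangle^2\le\zeta^2\,\mathbb E\sum_{J\subseteq S,\ |J|\ge j}h_J^2\le\zeta^2(n/M)^j .$$

By Lemma A.3 with $\mu=2\lambda$, the problem is $\frac12(M/n)^j$-spread. This proves the bound on $\mathsf{Dim}$, and Lemma A.4 gives the query bound.

For $\mathsf{Bit}$, take a family $\mathcal C$ from Lemma A.2. Let $\Pi_S$ project onto the coordinates $J\subseteq S$ with $|J|\ge j$. These projections are mutually orthogonal for $S\in\mathcal C$. For each subfamily $\mathcal C'\subseteq\mathcal C$, add $\lambda\sum_{S\in\mathcal C'}\|\Pi_Sx\|^2$ to every objective. As noted above, the problem remains admissible.

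If $S\in\mathcal C\setminus\mathcal C'$, the added term is nonnegative and vanishes at $x^*(t_S)$, so $\phi(t_S)$ is unchanged. If $S\in\mathcal C'$, then $\phi(t_S)$ increases by at least

$$\min_x\big(\lambda\|x-x^*(t_S)\|^2+\lambda\|\Pi_Sx\|^2\big)=\lambda\zeta^2/2>2\varepsilon.$$

We obtain $2^{|\mathcal C|}$ value functions at pairwise distance greater than $2\varepsilon$. Hence $\mathsf{Bit}\ge|\mathcal C|$. □

### A.4 The Perturbed Location Problem

*Proof of Proposition 5.2.* We have $\delta^2=\sigma^2n/(4(n+\sigma^2)^2)$. Since $\sigma^2\le n$ and $\kappa\ge4$,

$$\frac1{16}\min\Big\{\frac\kappa{8n},1\Big\}\le\frac{\sigma^2}{16n}\le\delta^2\le\frac1{16}.\tag{9}$$

Distinct members of $\mathcal C$ have symmetric difference larger than $n$, so $\|c_S-c_{S'}\|>2\delta$. The closed balls of radius $\delta$ around the points $c_S$ are therefore disjoint, and $\|x\|\ge\delta$ on each of them.

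Let $h$ be the last term of (3). It is supported on these balls. For $2\le i\le r+1$,

$$\|\nabla^ih\|\le K_r\eta\delta^{1-i}\le\min\{1,B\}.$$

Thus $\nabla^2f_m$ has spectrum in $[1,2\sigma^2+3]\subseteq[1,\kappa]$. On the balls, $|h(x)|\le\eta\delta\le\delta^2\le\|x\|^2$. Hence $f_m\ge0$ and $f_m(0)=1$, so the problem belongs to $\mathcal S_r$.

Since $\eta\le\delta$, the gradient of $F_{t_S}$ vanishes at $c_S+\eta v_S/2$. Therefore, for $S\in\mathcal C$,

$$x^*(t_S)=c_S+\frac\eta2v_S,\qquad\phi(t_S)=\frac n{n+\sigma^2}-\frac{\eta^2}4\|v_S\|^2.\tag{10}$$

Four choices of the vectors $v_S$ give the four bounds.

*Points.* Take $v_S=0$, so that the problem is quadratic and $\mathscr E_{t_S}(x)\ge\|x-c_S\|^2$. If $\varepsilon<\delta^2$, an admissible point set must meet each of the $|\mathcal C|$ disjoint balls.

*Dimension.* Take the $v_S$ orthonormal, and let $\Pi$ project onto their span. Apply Lemma A.3 with $S$ uniform in $\mathcal C$, $\mu=1$, $\zeta=\eta/2$ and $p=1/|\mathcal C|$.

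*Bits.* Take all choices $v_S\in\{0,e_{M+1}\}$. By (10), the $2^{|\mathcal C|}$ value functions are at pairwise distance at least $\eta^2/4>2\varepsilon$.

*Queries.* Draw the $v_S$ independently and uniformly from $\{\pm e_{M+1},\pm e_{M+2}\}$. After $Q$ queries, at most $Q$ balls have been visited, and the vectors of the other balls remain uniform. The four possible minimizers in such a ball are at mutual distance at least $\eta/\sqrt2>2\sqrt{2\varepsilon}$. An output is therefore $\varepsilon$-optimal for at most one of them. Averaged over $S\in\mathcal C$, the success probability is at most $Q/|\mathcal C|+1/4$, which forces $Q\ge|\mathcal C|/4$. □

### A.5 Completion of the Proofs

*Proof of Theorem 4.4.* Write $H(T):=T\ln(eM/T)$.

**Upper bounds.** Theorem 4.3 gives accuracy $\varepsilon/2$ at a degree $D\le CT$. For $M\ge T$, (1) gives $\ln\binom{D+M}D=O(H(T))$. This bounds $\ln\mathsf{Dim}$ and $\ln\mathsf{Que}$. Theorem 4.3(a) also shows that some control point is $\varepsilon$-optimal for each $t$, which gives the upper bound in (c).

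For $\mathsf{Bit}$, consider $F_t(b(t\,|\,P))$ on $\mathcal Q$, and $\sum_dz_d(t)F_t(p_d)$ on $\mathcal S_1$. Each is a polynomial in $t$ of degree at most $2D+1$, lies within $\varepsilon/2$ of $\phi$, and has supremum norm at most $2$. Such polynomials belong to a fixed space of dimension $N=|\mathbb N_{2D+1}^M|$. By comparing volumes, the ball of radius $2$ in this space has an $\varepsilon/2$-net of size at most $(1+8/\varepsilon)^N$. Hence $\mathsf{Bit}\le\lceil N\log_2(1+8/\varepsilon)\rceil$, and $\ln\mathsf{Bit}=O(H(T))$.

**Lower bounds.** Let $T':=\min\{T,M\}$, and let $n$ be the largest even integer at most $c_1T'$, where $c_1\le1/32$ is a small absolute constant. By the choice of $\varepsilon_0$ and $M_0$, we may assume that $T'$ exceeds any given absolute constant. Then $n\ge c_1T'/2$ and $M/(4n)\ge eM/T'$, so

$$\ln N_n\ge\frac{c_1}4H(T').\tag{11}$$

For $\mathcal Q$, take $j=n/2$, so that $\sum_{i\ge j}w_i\ge1/2$. We have $2u\le4\pi n/\sqrt\kappa\le\frac12\ln(1/\varepsilon)$. Thus Proposition 5.1 applies when $\varepsilon<32^{-2}$.

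For $\mathcal S_1$, and for part (c), we have $T=\kappa/\varepsilon$. Then (9) gives $\delta^2\ge\frac1{16}\min\{\varepsilon/(8c_1),1\}$. Both conditions of Proposition 5.2 with $r=1$ hold when $c_1$ and $\varepsilon_0$ are small.

In every case, the cost under consideration is at least $N_n/(4(M+1))-1$. Moreover,

$$\ln(8(M+1))\le\ln(eM/T')+\ln(8T')\le\frac{c_1}8H(T')$$

for large $T'$. By (11), the logarithm of the cost is at least $c_1H(T')/8$. This proves the lower bounds on the four costs in (a), (b) and (c).

Finally, let $M\ge T$ and suppose $\mathsf{Deg}=\xi T$ with $\xi\le1$. We have $\xi>0$ because $\mathsf{Dim}>1$. By (1),

$$\frac{c_1}8H(T)\le\ln\mathsf{Dim}\le\xi T\ln\frac{2eM}{\xi T}\le\xi\Big(1+\ln\frac2\xi\Big)H(T).$$

Hence $\xi$ is bounded below by a positive absolute constant. □

*Proof of Corollary 4.5.* Theorem 4.3(b) gives $\mathsf{Dim}\le M^{D_\varepsilon}$. For the lower bound, apply Proposition 5.1 with $j=n$. By the Wallis bound on $w_n$, the limit inferior is at least $n$ whenever

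$$16\varepsilon\sqrt{\pi(n+1/2)}<e^{-2\pi n/(\sqrt\kappa-1)}.$$

The largest such $n$ is $(1-o(1))\frac{\sqrt\kappa-1}{2\pi}\ln(1/\varepsilon)$. □

*Proof of Theorem 4.6.* Run Algorithm 1 with the Chebyshev schedule up to degree $s=D_\varepsilon-q$. This takes $\binom{M+s-1}{s-1}\le(M+1)^{s-1}$ queries. Given $t$, evaluate $(X_s,Y_s)$ and continue (5) for $q$ steps.

Conversely, take $n$ as in the proof of Theorem 4.4. Since $n\le T\le\sqrt M$, Proposition 5.1 with $j=n/2$ gives

$$M^{n/4}\le(M/n)^{n/2}\le4(M+1)^{q+1}(Q+q+1)\le M^{3q+3}(Q+1).$$

We may assume $n\ge24$. Then $q+\log_M(Q+1)\ge n/24\ge c_1T/48$. □

## B Higher Smoothness Case

This section proves Theorem 4.7. Constants $C$ may depend on $\kappa$, $B$ and $r$, but never on $M$ or $L$. The first lemma corrects a sampled solution by a Taylor expansion, a device used for bias reduction in statistics (see Koltchinskii and Li, 2023).

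**Lemma B.1.** *For every problem in $\mathcal S_r$ with $r\ge2$ and every $n\ge1$, there is a polynomial map $b$ of degree at most $Cn$ with $\sup_t\|b(t)-x^*(t)\|\le Cn^{-r/2}$.*

*Proof.* Fix $t$. The gradient $\nabla F_t$ is a $C^r$ diffeomorphism of $\mathbb R^L$. Its inverse $R$ satisfies $R(0)=x^*(t)$. At $g=\nabla F_t(x)$, we have $R'(g)=A^{-1}$, where $A:=\nabla^2F_t(x)$.

Repeated differentiation expresses $R^{(j)}(g)$, for $1\le j\le r$, as a signed sum of compositions of $A^{-1}$ and the maps $\nabla^iF_t(x)$ with $3\le i\le j+1$. The formula depends only on $j$. Hence $\|R^{(r)}\|\le C$ everywhere, and Taylor's theorem gives

$$\Big\|x^*(t)-x-\sum_{j=1}^{r-1}\frac1{j!}R^{(j)}(g)[-g,\dots,-g]\Big\|\le C\|g\|^r\le C\|x-x^*(t)\|^r .$$

In this Taylor polynomial, replace each $A^{-1}$ by $\kappa^{-1}\sum_{i<n}(I-A/\kappa)^i$. The replacement has norm at most $1$ and differs from $A^{-1}$ by at most $e^{-n/\kappa}$. Call the result $\Psi_x(t)$.

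For fixed $x$, all derivatives of $F_t$ at $x$ are linear in $t$. So $\Psi_x$ is a polynomial in $t$ of degree at most $Cn$. For $\|x\|^2\le2$, we have $\|g\|\le C$, and therefore

$$\|\Psi_x(t)-x^*(t)\|\le C\big(\|x-x^*(t)\|^r+e^{-n/\kappa}\big).\tag{12}$$

Define

$$b(t):=\sum_{d\in\mathbb N_n^M}z_d(t)\,\Psi_{x^*(d/n)}(t).$$

Let $d$ be the count vector of $n$ independent draws from $t$. Strong convexity gives

$$\|x^*(d/n)-x^*(t)\|\le Z:=\|\nabla F_{d/n}(x^*(t))\|.$$

By (4), $Z$ is the norm of an average of $n$ independent centred vectors of norm at most $3\kappa$. So $\mathbb EZ\le3\kappa/\sqrt n$, and the bounded differences inequality gives $\Pr(Z>\mathbb EZ+s)\le e^{-ns^2/(18\kappa^2)}$. It follows that $\mathbb EZ^r\le Cn^{-r/2}$. Averaging (12) completes the proof. □

**Lemma B.2.** *There is $\vartheta=\vartheta(\kappa,B)<1$ such that, for every $D$, every problem in $\mathcal A$ has a polynomial map $b$ of degree at most $D$ with $\sup_t\|b(t)-x^*(t)\|\le C\vartheta^D$.*

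*Proof.* Fix $t$, and put

$$X(s):=x^*((1-s)e_1+st),\qquad g(s,x):=(1-s)\nabla f_1(x)+s\nabla F_t(x).$$

We first extend $X$ to a complex neighbourhood of $[0,1]$. Let $s_0\in[0,1]$, $x_0:=X(s_0)$ and $A:=\partial_xg(s_0,x_0)\succeq I$.

Complexification increases the norm of a $j$-linear map by at most $2^j$. So there is $\rho=\rho(B)\le1$ such that the Taylor series of each $\nabla f_m$ at $x_0$ extends it holomorphically to a neighbourhood of the complex ball $\|x-x_0\|\le\rho$, with $\|\nabla^2f_m(x)-\nabla^2f_m(x_0)\|\le1/4$ on that ball. For complex $s$ with $|s-s_0|<\rho':=\rho/(20\kappa)$, this and (4) give

$$\|\partial_xg(s,x)-A\|\le\tfrac14+2\rho'(\kappa+1)\le\tfrac12,\qquad\|g(s,x_0)\|\le6\kappa\rho'\le\rho/2.$$

Thus $x\mapsto x-A^{-1}g(s,x)$ is a $\frac12$-contraction of the ball into itself. Its fixed point is a uniform limit of holomorphic functions of $s$, has norm at most $3$, and equals $X(s)$ for $s\in[0,1]$. By the identity theorem, these local extensions agree. Hence $X$ is holomorphic and bounded by $3$ on $\Omega:=\{s:\operatorname{dist}(s,[0,1])<\rho'\}$.

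We now sum the Taylor series of $X$ by the classical method of conformal mapping. Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$. Put $z_1:=\varphi^{-1}(1)$ and $\vartheta:=|z_1|<1$. These objects depend only on $\kappa$ and $B$. Write $X(\varphi(z))=\sum_ja_j(t)z^j$. Cauchy's estimate gives $\|a_j(t)\|\le3$.

By the implicit function theorem, $x^*$ extends smoothly to a neighbourhood of $e_1$. Hence $X^{(i)}(0)=\nabla^ix^*(e_1)[t-e_1,\dots,t-e_1]$ is a polynomial in $t$ of degree at most $i$. Each $a_j(t)$ is a fixed linear combination of these derivatives with $i\le j$. Therefore $b(t):=\sum_{j\le D}a_j(t)z_1^j$ has degree at most $D$. It differs from $X(1)=x^*(t)$ by at most $3\vartheta^{D+1}/(1-\vartheta)$. □

*Proof of Theorem 4.7.* The case $r=1$ follows from Theorem 4.3(a) and the lower-bound argument below. In the other cases, $\mathscr E_t(x)\le\frac\kappa2\|x-x^*(t)\|^2$, so Lemmas B.1 and B.2 give $\mathsf{Deg}\le CT$. In all cases, (1) then gives the upper bound on $\mathsf{Dim}$.

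For the lower bounds, let $n$ be the largest even integer at most $c_1T$, where $c_1\le1/32$ is small in terms of $B$ and $r$. For $\mathcal S_r$, (9) gives

$$\eta^2\ge\frac{\min\{1,B\}^2}{16^rK_r^2}\min\Big\{\frac{\varepsilon}{(2c_1)^r},\,1\Big\}>16\varepsilon$$

when $\varepsilon$ is small, so Proposition 5.2 applies. For $\mathcal A\supseteq\mathcal Q$, Proposition 5.1 applies with $j=n/2$, as in the proof of Theorem 4.4. In both cases $\mathsf{Dim}\ge N_n/2$. Estimate (11) gives the lower bound on $\ln\mathsf{Dim}$, and the last step of the proof of Theorem 4.4 gives the lower bound on $\mathsf{Deg}$. □
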